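# A QUASI-POLYNOMIAL BÉZOUT THEOREM FOR WEAK SHARP AND STRICT LOCAL MINIMIZERS IN ANALYTIC NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the solution set of a real analytic nonlinear program can be near a weak sharp local minimizer of order $m\ge 2$. Suppose that the constraints are metrically subregular, and that the solution set has positive dimension and codimension $c\ge1$. We prove that its density, which for a curve is half the number of half-branches, is at most $\exp(\Gamma(\log m)^c)$. Here $\Gamma$ depends only on the numbers of variables and constraints. Unconstrained polynomial examples show that this rate is optimal as $m\to\infty$, up to the value of $\Gamma$. In particular, no bound polynomial in $m$ exists when $c\ge2$. The same optimal rate, with $c$ replaced by the number of variables, governs the splitting of a strict local minimizer into finitely many solutions under an analytic perturbation of the objective with uniform growth of order $m$.

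**Keywords:** weak sharp minimizer; strict local minimizer; Hölder error bound; Łojasiewicz exponent; density; Puiseux series.

**2020 AMS Subject Classification:** 90C30; 49J52; 14P15; 32B20

## 1. Introduction

Weak sharp minima go back to Burke and Ferris [5]. Minimizers of this kind of arbitrary order $m$ were studied by Ward [21], Studniarski and Ward [20], and Studniarski [18]; for recent second-order results see [13]. The conditions in these papers involve tangent and normal cones to the solution set $S$. As Studniarski observes in [18], the obstacle to using them is that $S$ is seldom known. This raises the question of what the order $m$ alone tells us about $S$.

For an unconstrained $C^2$ problem and $m=2$, the answer is that $S$ is a manifold (Rebjock and Boumal [15]; see Feehan [8] for the analytic case). Thus exactly one sheet of solutions passes through the minimizer. For larger $m$ several sheets can meet, as they do for $(x_1x_2)^2$. We ask how many there can be. The natural count is the density of $S$, which is the real counterpart of multiplicity.

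Bézout's theorem suggests a bound of order $m^c$, where $c$ is the codimension of $S$. Indeed, a holomorphic germ $F:\mathbb C^c\to\mathbb C^c$ with $F(0)=0$ and $\|F(z)\|\ge\beta\|z\|^m$ has multiplicity at most $m^c$ (see [14]). For real functions, the case $c=1$ is controlled by the order of vanishing, even for smooth data [3]. In higher codimension, the density has been bounded in terms of degrees [22] and of algebraic multiplicity (Alberti [1]). Effective Łojasiewicz inequalities [9], [10] go in another direction and bound $m$ by the degree. None of these results gives the dependence of the density on $m$ alone when $c\ge2$.

We show that the Bézout prediction is false and find the correct rate. Fix the numbers of variables and constraints, and consider real analytic programs with metrically subregular constraints. If $S$ has positive dimension and codimension $c\ge1$, then the largest possible density at a weak sharp local minimizer of order $m$ satisfies

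$$\log(\text{largest density})\asymp(\log m)^c\qquad(m\to\infty).$$

The upper bound is Theorem 4.1 and the lower bound is Theorem 5.1. We do not determine the best constant factor. Theorem 4.2 is a companion result in the spirit of the stability theory of [19]. It bounds the number of solutions into which a strict minimizer in $\mathbb R^n$ can split, provided that the perturbation is analytic, the solution sets are finite and the growth of order $m$ is uniform. The optimal rate there is given by $(\log m)^n$.

The logarithms come from a simple fact. If more than half of the roots of a real polynomial lie in a small disc, then that disc is close to the real axis. Consequently, the points at which a function keeps more than half of its order of vanishing can be counted in one dimension fewer. Elsewhere the order is halved, and this can happen only about $\log_2m$ times.

The dimension reduction is related to the method of maximal contact in resolution of singularities [11]. Induction on the drop of a vanishing order under rescaling is familiar from the study of nodal sets [12]. Counting components with the help of Taylor polynomials is an idea of Yomdin (see [22]).

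We close the introduction with some notation. The Euclidean norm is $\|\cdot\|$, closed balls are $B(x,r)$, and $d_S$ is the distance function of $S$. The contingent and Mordukhovich normal cones are $K(S,x)$ and $N(S,x)$, as in [18]. We write $a^+:=\max\{a,0\}$, and $\#Y$ for the cardinality of $Y$. If a subanalytic set $S$ has dimension $d$ at $x_0$, its *density* is

$$\Theta(S,x_0):=\lim_{r\to0^+}\frac{\mathcal H^d(S\cap B(x_0,r))}{\omega_dr^d},$$

where $\mathcal H^d$ is Hausdorff measure and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. The limit exists by a theorem of Kurdyka and Raby [23]. For $d=1$, the number $2\Theta(S,x_0)$ is the number of half-branches of $S$ at $x_0$.

The letter $\Gamma$ denotes positive constants depending only on the number $n$ of variables and the number $l$ of constraints. Its value may change from line to line.

## 2. A review of Puiseux series

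Our counting takes place over a field whose elements are arcs. Let $\mathbb F$ be the field of real Puiseux series

$$a(t)=\sum_{j\ge j_0}a_jt^{j/q}$$

that converge for small $t>0$, where the positive integer $q$ depends on $a$. We put $a>0$ if $a(t)>0$ for small $t>0$. This field is real closed, so $\mathbb F(i)$ is algebraically closed (see [17]).

In Sections 2 and 3, $|\cdot|$ denotes the following ultrametric absolute value on $\mathbb F(i)$: $|0|:=0$, and $|a|:=2^{-\gamma}$ if $\gamma$ is the lowest exponent occurring in $a$. For elements of $\mathbb F$ we have

$$0\le a\le b\ \Longrightarrow\ |a|\le|b|,\qquad \Big|\sum_ja_j^2\Big|=\max_j|a_j|^2,\qquad |a+ib|=\max\{|a|,|b|\}.$$

For vectors, put $|x|:=\max_j|x_j|$. For $0<\lambda\le1$ and a nonempty finite set $X$, define

$$\mathbb D^n:=\{x\in\mathbb F^n \mid |x|<1\},\qquad \mathbb D^n_\lambda:=\{x\in\mathbb D^n\mid |x|\le\lambda\},\qquad \delta(x,X):=\min_{\xi\in X}|x-\xi|.$$

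Let $\mathcal R_n$ be the ring of real convergent power series in $t^{1/q},x_1,\dots,x_n$, where $q$ is again arbitrary. By substitution, each $g\in\mathcal R_n$ defines a function $\mathbb D^n\to\mathbb F$. We denote by $\operatorname{ord}g$ the order of vanishing at the origin of the real germ obtained by setting $t=0$; it may be infinite. Finally, let

$$[g]_k(x):=\max\{|\partial^\alpha g(x)|\ \mid\ \alpha_1+\dots+\alpha_n\le k\},$$

where all derivatives are taken with respect to $x$.

**Proposition 2.1.** *Let $g\in\mathcal R_n$.*

(a) *For $a,x\in\mathbb D^n$, we have $|g(x)|\le1$. If $P$ is the Taylor polynomial of $g$ of degree $k\ge0$ at $a$, then $|g(x)-P(x)|\le|x-a|^{k+1}$. The quantity $[g]_k$ is unaffected by multiplying $g$ by a unit of $\mathcal R_n$, or by a real orthogonal change of coordinates. These assertions also hold at points whose coordinates lie in $\mathbb F(i)$ and have absolute value less than $1$.*

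(b) *Let $a\in\mathbb D^n$, let $r=t^\gamma$ with $\gamma>0$ rational, and put $\rho:=|r|$. If $[g]_\mu(a)\ge\rho$, then*

$$g(a+rh)=t^\sigma\tilde g(h),\quad\text{where }\ \tilde g\in\mathcal R_n,\quad\operatorname{ord}\tilde g\le\mu,\quad\rho^{\mu+1}\le|t^\sigma|\le1 .$$

*The hypothesis holds for all $a$ and $r$ if $\operatorname{ord}g\le\mu$.*

(c) *Suppose that $1\le\mu=\operatorname{ord}g<\infty$. In suitable real orthonormal coordinates $x=(x',y)$, the function $g$ is a unit times a monic polynomial $p\in\mathcal R_{n-1}[y]$ of degree $\mu$. For $x'\in\mathbb D^{n-1}$, all roots of $p(x',\cdot)$ have absolute value less than $1$. Every element of $\mathcal R_n$ is congruent modulo $p$ to an element of $\mathcal R_{n-1}[y]$.*

(d) *A subset of $\mathbb F^n$ defined by at most $l+2$ strict or nonstrict polynomial inequalities of degree at most $D\ge1$ has at most $\Gamma D^n$ semialgebraically connected components. A polynomial maps each component onto an interval of $\mathbb F$.*

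**Proof.** Part (a) follows from Taylor's formula and the Leibniz and chain rules, since all derivatives of $g$ belong to $\mathcal R_n$.

In (b), the coefficient of $h^\alpha$ in $g(a+rh)$ is $\partial^\alpha g(a)r^{\alpha_1+\dots+\alpha_n}/\alpha!$. The coefficients of degree greater than $\mu$ have absolute value at most $\rho^{\mu+1}$. Some coefficient of degree at most $\mu$ has absolute value at least $\rho^{\mu+1}$. Hence the lowest power $t^\sigma$ in the series occurs in degree at most $\mu$, and we divide by it. If $\operatorname{ord}g\le\mu$, then $[g]_\mu\equiv1$ on $\mathbb D^n$.

Part (c) is the Weierstrass preparation and division theorem [17]. Part (d) holds over every real closed field, by the Oleinik–Petrovsky–Thom–Milnor bound and the intermediate value property (see [2, Chapters 3 and 7]). □

## 3. Sharp systems of inequalities

For a system $g=(g_1,\dots,g_l)$ of elements of $\mathcal R_n$, define

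$$\Phi_g(x):=\max_i|g_i(x)^+|,\qquad x\in\mathbb D^n .$$

Thus $\Phi_g(x)=0$ if and only if $g_i(x)\le0$ for all $i$. Let $m\ge2$ be an integer and let $0<\lambda\le1$. We call the system *$(m,\lambda)$-sharp* if there is a nonempty finite set $X\subset\mathbb D^n$ such that

$$\Phi_g(x)\ge(\lambda\,\delta(x,X))^m,\qquad\forall x\in\mathbb D^n. \tag{1}$$

There is no restriction on the size of $X$, and its points need not solve the system. The parameter $\lambda$ is needed for the induction; in the applications it equals $1$.

We may always add the origin to $X$. Then $\delta(x,X)\le\lambda$ on $\mathbb D^n_\lambda$, and so

$$\Phi_g(x)\ge\delta(x,X)^{2m},\qquad\forall x\in\mathbb D^n_\lambda. \tag{2}$$

If a finite set contains the origin, discarding its points outside $\mathbb D^n_\lambda$ does not change its distance function on $\mathbb D^n_\lambda$.

The next theorem replaces $X$ by a set of controlled size, at the cost of a polynomial increase in the exponent.

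**Theorem 3.1.** *Let $g$ be an $(m,\lambda)$-sharp system of at most $l$ functions in $\mathcal R_n$. Then there exist a set $Y\subset\mathbb D^n$ containing $0$ and a positive integer $M$ such that*

$$\#Y\le\exp(\Gamma(\log m)^n),\qquad M\le m^\Gamma,$$

*and*

$$\Phi_g(x)\ge\delta(x,Y)^M,\qquad\forall x\in\mathbb D^n_\lambda. \tag{3}$$

*In particular, the inequalities $g_i(x)\le0$ have at most $\exp(\Gamma(\log m)^n)$ common solutions in $\mathbb D^n_\lambda$.*

The proof uses two lemmas. The first counts the clusters of approximate solutions that can be seen from one point.

**Lemma 3.1.** *Let $g$ be as in Theorem 3.1, let $a\in\mathbb D^n_\lambda$, and let $k\ge2$ be an integer. There exists $Y_a\subset\mathbb D^n_\lambda$, with $a\in Y_a$ and $\#Y_a\le\Gamma(km)^n$, such that every $x\in\mathbb D^n_\lambda$ satisfies*

$$\Phi_g(x)>|x-a|^{2km+1}\qquad\text{or}\qquad\delta(x,Y_a)\le|x-a|^k. \tag{4}$$

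**Proof.** We may assume that (2) holds with $\{0,a\}\subset X\subset\mathbb D^n_\lambda$. Put $D:=2km$, and let $P_i$ be the Taylor polynomial of $g_i$ of degree $D$ at $a$. Define

$$\nu(x):=\sum_j(x_j-a_j)^2,\qquad R:=2\max_{\xi\in X}\nu(\xi),$$

and

$$W:=\{x\in\mathbb F^n\mid 0<\nu(x)\le R,\ \ P_i(x)\le\nu(x)^{D/2}\text{ for all }i\}.$$

Then $W\subset\mathbb D^n_\lambda$.

Suppose that $x\in\mathbb D^n_\lambda\setminus\{a\}$ and $\Phi_g(x)\le|x-a|^{D+1}$. By (2), some $\xi\in X$ satisfies $|x-\xi|<|x-a|$. Hence $\nu(x)<2\nu(\xi)\le R$. Moreover,

$$P_i(x)\le g_i(x)^++(P_i(x)-g_i(x)).$$

The right-hand side has absolute value at most $|x-a|^{D+1}<|\nu(x)^{D/2}|$. Therefore $x\in W$.

Conversely, if $x\in W$, the Taylor estimate gives $\Phi_g(x)\le|x-a|^D$. By (2), we then have $\delta(x,X)\le|x-a|^k<|x-a|$. It follows that $W$ is covered by the balls

$$U_\xi:=\{x\in\mathbb F^n\mid |x-\xi|\le|\xi-a|^k\},\qquad\xi\in X\setminus\{a\}.$$

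On $U_\xi$ we have $|x-a|=|\xi-a|$. Two of these balls that meet therefore have equal radii, and so they coincide.

We claim that each semialgebraically connected component $W'$ of $W$ lies in a single ball. Suppose that $W'$ meets both $U_\xi$ and its complement. The polynomial $\sum_j(x_j-\xi_j)^2$ maps $W'$ onto an interval of $\mathbb F$. Hence $|x-\xi|$ takes infinitely many values on $W'\setminus U_\xi$. This is impossible, because $|x-\xi|$ is constant on each of the finitely many other balls.

Let $Y_a$ consist of $a$ and, for each component, the center $\xi$ of a ball containing it. Then (4) holds, and Proposition 2.1(d) gives the bound on $\#Y_a$. □

The second lemma is the reduction of dimension.

**Lemma 3.2.** *Let $n\ge2$, and suppose that Theorem 3.1 holds for one function of $n-1$ variables. Let $q_1,\dots,q_s\in\mathcal R_n$ and $\Psi:=\max_\nu|q_\nu|$. Assume that:*

(i) *$\Psi(x)\ge(\lambda\delta(x,X))^m$ on $\mathbb D^n$, for some nonempty finite set $X\subset\mathbb D^n$;*

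(ii) *for some $g\in\mathcal R_n$ with $1\le\mu:=\operatorname{ord}g\le2m$, the list $q_1,\dots,q_s$ contains $g$ and all its partial derivatives of order at most $\mu/2$.*

*Then there exist a set $Y_0\subset\mathbb D^n$ containing $0$ and a positive integer $E$ such that*

$$\#Y_0\le\exp(\Gamma(\log m)^{n-1}),\qquad E\le m^\Gamma,\qquad\Psi(x)\ge\delta(x,Y_0)^E\quad\forall x\in\mathbb D^n_\lambda .$$

*Here $\Gamma$ depends only on $n$.*

**Proof.** Choose coordinates $x=(x',y)$ and a polynomial $p$ for $g$ as in Proposition 2.1(c). We allow $y\in\mathbb F(i)$ with $|y|<1$ in the definition of $\Psi$. By Proposition 2.1(a),

$$\Psi(x)\le\max\{\Psi(\tilde x),|x-\tilde x|\},\qquad [p]_{\lfloor\mu/2\rfloor}(x)\le\Psi(x). \tag{5}$$

For $x'\in\mathbb D^{n-1}$, let $y_1,\dots,y_\mu$ be the roots of $p(x',\cdot)$, repeated according to multiplicity. Put

$$\psi(x'):=\min_j\Psi(x',y_j).$$

*Step 1: elimination of $y$.* Let $r_\nu\in\mathcal R_{n-1}[y]$ be congruent to $q_\nu$ modulo $p$. Consider the following polynomial in an indeterminate $w$:

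$$\prod_{j=1}^\mu\Big(\sum_{\nu=1}^sr_\nu(x',y_j)\,w^\nu\Big).$$

Its coefficients are symmetric in the roots, so they belong to $\mathcal R_{n-1}$. Let $J\in\mathcal R_{n-1}$ be the sum of their squares. By Gauss's lemma, the largest absolute value of the coefficients of a polynomial is multiplicative. Hence $|J(x')|=\prod_j\Psi(x',y_j)^2$. Since $\Psi\le1$, we obtain

$$\psi(x')^{2\mu}\le|J(x')|\le\psi(x')^2. \tag{6}$$

*Step 2: $J$ is sharp.* Fix $x'\in\mathbb D^{n-1}$, write $\psi=\psi(x')$, and number the roots so that $\Psi(x',y_1)=\psi$. Let $k$ be the number of roots in the disc

$$\{y\in\mathbb F(i)\mid|y-y_1|\le\psi^{1/\mu}\}.$$

We claim that $k>\mu/2$. Suppose otherwise. The coefficient of $z^k$ in

$$p(x',y_1+z)=\prod_j(z+y_1-y_j)$$

is an elementary symmetric function of the differences $y_1-y_j$. Among its terms, the product over the $\mu-k$ roots outside the disc has strictly larger absolute value than all the others. Thus this coefficient has absolute value greater than $\psi^{(\mu-k)/\mu}\ge\psi$. But it equals $\partial_y^kp(x',y_1)/k!$, which contradicts (5). The claim follows.

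The coefficients of $p(x',\cdot)$ lie in $\mathbb F$. Hence the complex conjugate disc also contains more than half of the roots. The two discs must meet, and so

$$|y_1-\operatorname{Re}y_1|=|y_1-\bar y_1|\le\psi^{1/\mu}.$$

By (5), we have $\Psi(x',\operatorname{Re}y_1)\le\psi^{1/\mu}$. The point $(x',\operatorname{Re}y_1)$ belongs to $\mathbb D^n$, so assumption (i) applies to it. If $X'$ is the projection of $X$, then (6) gives

$$|J(x')|\ge\psi^{2\mu}\ge(\lambda\delta(x',X'))^{2\mu^2m}.$$

Since $J\ge0$ and $\mu\le2m$, the system consisting of $J$ alone is $(8m^3,\lambda)$-sharp.

*Step 3: return to $n$ variables.* By hypothesis, there are a set $Y'\subset\mathbb D^{n-1}$ and an integer $M'$ with

$$\#Y'\le\exp(\Gamma(\log m)^{n-1}),\qquad M'\le m^\Gamma,\qquad|J(x')|\ge\delta(x',Y')^{M'}\ \text{ on }\mathbb D^{n-1}_\lambda .$$

Define

$$Y_0:=\{0\}\cup\{(a',\operatorname{Re}\eta)\mid a'\in Y',\ p(a',\eta)=0\}.$$

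Then $\#Y_0\le1+2m\,\#Y'$.

Let $x=(x',y)\in\mathbb D^n_\lambda$ and $\varepsilon:=\Psi(x)$. Since $|p(x)|\le\varepsilon$, some root of $p(x',\cdot)$ is within $\varepsilon^{1/\mu}$ of $y$. By (5), $\psi(x')\le\varepsilon^{1/\mu}$. By (6), there is therefore $a'\in Y'$ with $|x'-a'|\le\varepsilon^{1/(\mu M')}$.

It follows that $|p(a',y)|\le\varepsilon^{1/(\mu M')}$. Hence some root $\eta$ of $p(a',\cdot)$ satisfies

$$|y-\operatorname{Re}\eta|\le|y-\eta|\le\varepsilon^{1/(\mu^2M')}.$$

Thus $\delta(x,Y_0)^{\mu^2M'}\le\varepsilon$, and we may take $E:=4m^2M'$. □

**Proof of Theorem 3.1.** We use induction on $n$. For fixed $n$, $l$ and $m$, we use a second induction on a quantity which we call the height of the system.

For each member of the system, put $\mu_i:=\operatorname{ord}g_i$ if this order is at most $2m$, and $\mu_i:=\infty$ otherwise. Define an operation on $\{1,\dots,2m,\infty\}$ by $\infty^-:=2m$ and, for finite $\mu$,

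$$\mu^-:=\begin{cases}\lfloor\mu/2\rfloor,&\text{if }n\ge2,\\0,&\text{if }n=1.\end{cases}$$

The *height* of $\mu$ is the number of applications of this operation needed to reach $0$. It is a nondecreasing function of $\mu$. The height of the system is the sum of the heights of the $\mu_i$. It is at most

$$2l\quad\text{if }n=1,\qquad\qquad l(3+\log_2m)\quad\text{if }n\ge2. \tag{7}$$

We shall choose numbers $Q\ge1$ and $M$, depending only on $n,l,m$, and prove that a sharp system of height $s$ satisfies (3) with $\#Y\le Q^s$. This will hold for all $\lambda$ simultaneously.

*Step 1: members of order zero.* If $\mu_i=0$, then $g_i$ has constant sign and absolute value $1$ on $\mathbb D^n$. If the sign is positive, then $\Phi_g\equiv1$ and $Y=\{0\}$ works. If it is negative, we can delete $g_i$ without changing $\Phi_g$. Not all members can be deleted, because (1) excludes $\Phi_g\equiv0$. This settles height zero. From now on, assume that every $\mu_i\ge1$.

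*Step 2: points at which no order drops.* Define

$$\Psi:=\max_i[g_i]_{\mu_i^-},$$

so that $\Psi\ge\Phi_g$. We claim that there are a finite set $Y_0\ni0$ and an integer $E$ such that

$$\Psi(x)\ge\delta(x,Y_0)^E,\qquad\forall x\in\mathbb D^n_\lambda, \tag{8}$$

where $E\le m^\Gamma$ and

$$\#Y_0\le2m+1\quad\text{if }n=1,\qquad\qquad\#Y_0\le\exp(\Gamma(\log m)^{n-1})\quad\text{if }n\ge2 .$$

If some $\mu_i$ is finite and $n\ge2$, this is Lemma 3.2.

If some $\mu_i$ is finite and $n=1$, let $Y_0$ consist of $0$ and the real parts of the roots of the Weierstrass polynomial of $g_i$. Then $\Psi(x)\ge|g_i(x)|\ge\delta(x,Y_0)^{2m}$.

If all $\mu_i$ are infinite, take $Y_0=\{0\}$. Let $x\in\mathbb D^n_\lambda\setminus\{0\}$, and choose $\gamma$ with $|t^\gamma|=|x|$. For all but finitely many $v\in\mathbb R^n$, the point $\tilde x:=x+t^\gamma v\in\mathbb D^n_\lambda$ satisfies $\delta(\tilde x,X)\ge|x|$. By (2) and Taylor's formula at $x$,

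$$|x|^{2m}\le\Phi_g(\tilde x)\le\max\{\Psi(x),|x|^{2m+1}\}.$$

Hence $\Psi(x)\ge|x|^{2m}$, and the claim is proved.

Increasing $E$ preserves (8). We may therefore fix $E\ge2m$ depending only on $n,l,m$, with $E\le m^\Gamma$. We may also assume that $Y_0\subset\mathbb D^n_\lambda$.

*Step 3: choice of smaller balls.* Apply Lemma 3.1 with $k=3E$ to every $a\in Y_0$. Let $Y_1\supset Y_0$ be the union of the resulting sets. Then $\#Y_1\le Q$, where $Q$ can be fixed in terms of $n,l,m$ so that

$$\log Q\le\Gamma\log m\quad\text{if }n=1,\qquad\qquad\log Q\le\Gamma(\log m)^{n-1}\quad\text{if }n\ge2. \tag{9}$$

Put $M:=6Em+1$. For $b\in Y_1\setminus Y_0$, put $\rho_b:=\delta(b,Y_0)^E$. Then $0<\rho_b<1$ and $\rho_b\le\lambda$.

Let $x\in\mathbb D^n_\lambda\setminus Y_0$, and apply (4) at a point of $Y_0$ nearest to $x$. In the second alternative of (4), we obtain $b\in Y_1$ with $|x-b|\le\delta(x,Y_0)^{3E}$, and then $\delta(b,Y_0)=\delta(x,Y_0)$. Consequently, every $x\in\mathbb D^n_\lambda$ satisfies

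$$\Phi_g(x)\ge\delta(x,Y_0)^M\qquad\text{or}\qquad|x-b|\le\rho_b^3\ \text{ for some }b\in Y_1\setminus Y_0. \tag{10}$$

*Step 4: rescaling.* Fix $b\in Y_1\setminus Y_0$. Write $\rho=\rho_b$, and choose $r=t^\gamma$ with $|r|=\rho$. By (8), there is an index $i_0$ such that

$$[g_{i_0}]_{\mu_{i_0}^-}(b)\ge\rho .$$

Define a new system $\tilde g$ by $g_i(b+rh)=t^{\sigma_i}\tilde g_i(h)$, as follows.

- For $i=i_0$, use Proposition 2.1(b) with $\mu=\mu_{i_0}^-$.
- For any other $i$ with $\mu_i<\infty$, use it with $\mu=\mu_i$.
- For the remaining indices, take $\sigma_i=0$.

The system $\tilde g$ has smaller height than $g$. The factors $t^{\sigma_i}$ are positive, and their absolute values lie in $[\rho^{2m+1},1]$. Hence

$$\rho^{2m+1}\Phi_{\tilde g}(h)\le\Phi_g(b+rh)\le\Phi_{\tilde g}(h),\qquad\forall h\in\mathbb D^n. \tag{11}$$

Let $\tilde X:=\{0\}\cup\{h\in\mathbb D^n\mid b+rh\in X\}$. Then $\delta(b+rh,X)\ge\rho\,\delta(h,\tilde X)$ on $\mathbb D^n$. Since $\lambda\ge\rho$, inequalities (1) and (11) show that $\tilde g$ is $(m,\rho^2)$-sharp. Note that $m$ has not changed.

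Let $s$ be the height of $g$. The induction on height gives a set $\tilde Y_b$, with $\#\tilde Y_b\le Q^{s-1}$, such that

$$\Phi_{\tilde g}(h)\ge\delta(h,\tilde Y_b)^M\qquad\text{whenever }|h|\le\rho^2 .$$

Put $Z_b:=b+r\tilde Y_b$. If $|x-b|\le\rho^3$, then (11) and $M\ge2m+1$ give

$$\Phi_g(x)\ge\rho^{2m+1-M}\delta(x,Z_b)^M\ge\delta(x,Z_b)^M. \tag{12}$$

Finally, let $Y$ be the union of $Y_0$ and all the sets $Z_b$. By (10) and (12), it satisfies (3). Moreover, $\#Y\le\#Y_1\cdot Q^{s-1}\le Q^s$. This completes the induction on height. The required bound on $\#Y$ follows from (7) and (9). □

## 4. Programs with analytic inequality constraints

We now consider the problem

$$\min\{f(x)\mid x\in C\},\qquad C:=\{x\in\mathbb R^n\mid g_1(x)\le0,\dots,g_l(x)\le0\}, \tag{13}$$

where the functions are continuous on $\mathbb R^n$ and real analytic near a point $x_0\in C$. We allow $l=0$. An equality constraint is written as two inequalities.

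Let $S\subset C$ be a closed set containing $x_0$ on which $f$ is constant. Following [18], we call $x_0$ a *weak sharp local minimizer of order $m$* for (13) if there exist $\beta,\varepsilon>0$ such that

$$f(x)-f(x_0)\ge\beta(d_S(x))^m,\qquad\forall x\in C\cap B(x_0,\varepsilon). \tag{14}$$

The minimizer is *strict* if $S=\{x_0\}$. A minimizer of a given order is also one of every larger order.

The constraints are *metrically subregular* at $x_0$ if, for some $\kappa>0$,

$$d_C(x)\le\kappa\max\{0,g_1(x),\dots,g_l(x)\}\qquad\text{for all }x\text{ near }x_0. \tag{15}$$

This holds for affine constraints. It also holds under the Mangasarian–Fromovitz condition [16], which is the smooth case of the constraint qualification in [18, Lemma 4.1].

Some qualification is necessary for what follows. If $f\equiv0$, then (14) holds with $S=C$, and one polynomial inequality can describe any finite union of lines in the plane.

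**Lemma 4.1.** *Suppose that (14) and (15) hold, and define*

$$\varphi(x):=\max\{0,f(x)-f(x_0),g_1(x),\dots,g_l(x)\}.$$

*Then there is $A>0$ such that $(d_S(x))^m\le A\varphi(x)$ near $x_0$. In particular, $S$ coincides near $x_0$ with the semianalytic set $\{\varphi=0\}$.*

**Proof.** Let $x$ be close to $x_0$, and let $\bar x$ be a point of $C$ nearest to $x$. Then $\|\bar x-x_0\|\le2\|x-x_0\|$ and $\|\bar x-x\|\le\kappa\varphi(x)$. If $L$ is a local Lipschitz constant of $f$, then

$$\beta(d_S(\bar x))^m\le f(\bar x)-f(x_0)\le(1+L\kappa)\varphi(x).$$

Therefore

$$d_S(x)\le\kappa\varphi(x)+\big((1+L\kappa)\varphi(x)/\beta\big)^{1/m}.$$

Since $\varphi\le1$ near $x_0$, the inequality follows. The last assertion holds because $S$ is closed and $\varphi$ vanishes on $S$. □

We use the following standard facts about globally subanalytic sets, a class that includes bounded semianalytic sets (see [4], [6], [23]). They admit finite decompositions into $C^1$ cells. The contingent cone of such a set is subanalytic and has dimension no greater than that of the set. A bounded function of $t>0$ with globally subanalytic graph agrees for small $t$ with an element of $\mathbb F$.

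**Theorem 4.1.** *Let $x_0$ be a weak sharp local minimizer of order $m\ge2$ for (13), with data real analytic near $x_0$, and suppose that (15) holds. Let $S$ have dimension $d$ at $x_0$, where $1\le d\le n-1$. Then*

$$\Theta(S,x_0)\le\exp\big(\Gamma(\log m)^{n-d}\big),$$

*where $\Gamma$ depends only on $n$ and $l$.*

In the omitted cases $d=0$ and $d=n$, the density is at most $1$.

**Proof.** Assume that $x_0=0$, and put $c:=n-d$. Below, $A$ denotes constants that may depend on the data.

*Step 1: projections.* A generic $c$-dimensional subspace meets $K(S,0)$ only at the origin. Choose orthonormal coordinates in which every $c$-dimensional coordinate subspace has this property. Let $S_0:=S\cap B(0,\varepsilon_0)$, with $\varepsilon_0$ so small that $S_0$ is semianalytic of dimension $d$.

On each tangent space of the smooth $d$-dimensional part of $S_0$, the squares of the Jacobians of the coordinate projections $\pi:\mathbb R^n\to\mathbb R^d$ sum to $1$. So the Jacobians themselves sum to at least $1$. The area formula [7, Section 3.2] gives

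$$\mathcal H^d(S_0\cap B(0,r))\le\sum_\pi\int_{\|u\|\le r}\#(S_0\cap\pi^{-1}(u))\,du. \tag{16}$$

Fix one of these projections, and write $x=(u,z)\in\mathbb R^d\times\mathbb R^c$, where $u=\pi(x)$. After decreasing $\varepsilon_0$, the choice of coordinates gives

$$\|z\|\le A\|u\|,\qquad\forall(u,z)\in S_0. \tag{17}$$

*Step 2: sheets.* Partition $\mathbb R^d$ into finitely many globally subanalytic cells so that, over each open cell, $S_0$ is a finite union of disjoint graphs of $C^1$ maps $\zeta_j$. Refine the partition so that, for each coordinate function $\chi$ of each $\zeta_j$, either $\|u\|\,\|\nabla\chi(u)\|\le1$ throughout the cell or $\|u\|\,\|\nabla\chi(u)\|>1$ throughout the cell.

Call an open cell *thick* if it contains a set of the form

$$\{u\mid0<\|u\|<\theta_0,\ \|u/\|u\|-u_0\|<\theta_0\},\qquad\|u_0\|=1,\quad0<\theta_0<1. \tag{18}$$

Let $\Sigma$ be the union of the cells that are not open. Its contingent cone at $0$ has dimension less than $d$. If a unit vector $u_0$ lies outside this cone, then some set (18) misses $\Sigma$. That set is connected, so it lies in a thick cell.

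It follows that the union of the cells that are not thick has contingent cone of measure zero. Its measure in the ball of radius $r$ is therefore $o(r^d)$. By (16), it suffices to prove that there are at most $\exp(\Gamma(\log m)^c)$ sheets over each thick cell.

Fix a thick cell, a vector $u_0$ as in (18), and the sheets $\zeta_1,\dots,\zeta_\nu$. For some fixed $\theta\in(0,1/2)$ and all small $t>0$, the cell contains $B(tu_0,\theta t)$.

No coordinate function $\chi$ can satisfy $\|u\|\,\|\nabla\chi(u)\|>1$ on this cell. Otherwise, follow an integral curve of $\nabla\chi/\|\nabla\chi\|$ from $tu_0$ for length $\theta t$. Along it, $\chi$ increases by at least $\theta/2$, which contradicts (17) for small $t$. Hence each $\zeta_j$ is Lipschitz on $B(tu_0,\theta t)$ with constant $A/t$.

*Step 3: an error bound on the slices.* Put

$$X_t:=\{0,\zeta_1(tu_0),\dots,\zeta_\nu(tu_0)\}\subset\mathbb R^c.$$

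We claim that, for all small $t>0$ and $z$,

$$(d_{X_t}(z))^2\le A\,d_S(tu_0,z). \tag{19}$$

Let $\Delta:=d_S(tu_0,z)$, and let $(u',z')\in S_0$ be a nearest point. By (17), we have $\|z\|\le A(t+\Delta)$. If $\Delta\ge\theta t$, then $d_{X_t}(z)\le\|z\|\le A\Delta$, which gives (19).

If $\Delta<\theta t$, then $z'=\zeta_j(u')$ for some $j$. The Lipschitz estimate gives $d_{X_t}(z)\le A\Delta/t$. We also have $d_{X_t}(z)\le\|z\|\le At$. Multiplying these inequalities proves (19).

*Step 4: counting.* The arcs $t\mapsto\zeta_j(tu_0)$ are distinct elements of $\mathbb D^c$. They solve the system of $l+1$ inequalities

$$f(tu_0,z)-f(0)\le0,\qquad g_i(tu_0,z)\le0\quad(i=1,\dots,l),$$

whose left-hand sides belong to $\mathcal R_c$. Lemma 4.1 and (19) give

$$(d_{X_t}(z))^{2m}\le A\varphi(tu_0,z).$$

Substitute an arbitrary arc $z\in\mathbb D^c$ and compare the lowest exponents of $t$. This shows that the system is $(2m,1)$-sharp. Theorem 3.1 now gives $\nu\le\exp(\Gamma(\log m)^c)$, as required. □

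Applying the theorem to $f=\|G\|^2$ gives a statement about Łojasiewicz exponents.

**Corollary 4.1.** *Let $G:\mathbb R^n\to\mathbb R^p$ be real analytic. Suppose that its zero set $V$ has dimension $d$ at $x_0\in V$, where $1\le d\le n-1$, and that*

$$\|G(x)\|\ge\beta(d_V(x))^m$$

*near $x_0$, for some $\beta>0$ and some integer $m\ge2$. Then*

$$\Theta(V,x_0)\le\exp(\Gamma(\log m)^{n-d}),$$

*where $\Gamma$ depends only on $n$. In particular, for polynomial $G$, the bound depends neither on $p$ nor on the degree.*

We next consider perturbations of a strict minimizer.

**Theorem 4.2.** *Let $g_1,\dots,g_l$ be real analytic near $B(x_0,\varepsilon)$, and let $f(t,x)$ be real analytic near $\{0\}\times B(x_0,\varepsilon)$. Suppose that (15) holds. For small $t\ge0$, let $v(t)$ and $S_t$ be the minimum value and the set of minimizers of $f(t,\cdot)$ on $C\cap B(x_0,\varepsilon)$. Assume that:*

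(i) *$S_0=\{x_0\}$, and $S_t$ is finite for small $t>0$;*

(ii) *there exist $\beta>0$ and an integer $m\ge2$ such that, for all small $t>0$,*

$$f(t,x)-v(t)\ge\beta(d_{S_t}(x))^m,\qquad\forall x\in C\cap B(x_0,\varepsilon).$$

*Then $x_0$ is a strict local minimizer of order $m$ of $f(0,\cdot)$ on $C$, and*

$$\#S_t\le\exp(\Gamma(\log m)^n)\qquad\text{for all small }t>0,$$

*where $\Gamma$ depends only on $n$ and $l$.*

**Proof.** Assume that $x_0=0$. By compactness and (i), the sets $S_t$ converge to $\{0\}$. Letting $t\to0^+$ in (ii) proves the first assertion.

The graph of $t\mapsto S_t$, restricted to small $t$, is globally subanalytic and has finite fibers. Hence

$$S_t=\{\xi_1(t),\dots,\xi_\nu(t)\}$$

for small $t>0$, with distinct $\xi_j\in\mathbb D^n$. Since $v(t)=f(t,\xi_1(t))$, we have $f-v\in\mathcal R_n$.

The proof of Lemma 4.1 gives, with a constant and a neighborhood of $0$ independent of small $t>0$,

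$$(d_{S_t}(x))^m\le A\max\{0,f(t,x)-v(t),g_1(x),\dots,g_l(x)\}.$$

Thus $(f-v,g_1,\dots,g_l)$ is an $(m,1)$-sharp system, and each $\xi_j$ solves it. The bound follows from Theorem 3.1. □

The uniformity in (ii) cannot be omitted.

**Example 4.1.** For an integer $k\ge2$, consider the unconstrained family on $\mathbb R^2$ given by

$$f(t,x):=(\|x\|^2-t^2)^2+\big(\operatorname{Im}(x_1+ix_2)^k\big)^2 .$$

For $t=0$, the origin is a strict minimizer of order $4$. For every $t>0$, there are $2k$ global minimizers, each with positive definite Hessian. The number $k$ is arbitrary.

## 5. Programs with many solutions

In this section, we show that the rates in Theorems 4.1 and 4.2 are attained by unconstrained polynomial problems. The construction mirrors the proof of Theorem 3.1. We open each solution into a small sphere, and place on that sphere an example from the previous dimension. This multiplies the number of solutions by a large factor but only doubles the order.

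Let $H:\mathbb R\times\mathbb R^n\to\mathbb R^n$ be a polynomial map. Write $H_t:=H(t,\cdot)$, and let $Z_t(H)$ be the set of zeros of $H_t$ in $B(0,1)$. We say that $H$ is *of type $(\nu,\mu)$* if there is $A>0$ such that the following hold for all small $t>0$:

(H1) $Z_t(H)$ consists of exactly $\nu$ points, it lies in $B(0,At)$, and $DH_t$ is invertible at each of its points;

(H2) $(d_{Z_t(H)}(z))^\mu\le A\|H_t(z)\|$ for all $z\in B(0,1)$.

Here $\nu$ and $\mu$ are positive integers. A map of type $(\nu,\mu)$ is also of type $(\nu,\mu')$ for every $\mu'\ge\mu$. Below, $A$ again denotes constants independent of $t$ and $z$.

**Lemma 5.1.** *Let $n\ge2$, and suppose that there is a map $G$ of type $(\nu,k)$ in dimension $n-1$. Then, for every $j\ge0$, there is a map of type $((2\nu)^j,2^{j+1}k)$ in dimension $n$.*

**Proof.** *Step 1: placing the zeros on a sphere.* Let $A_0$ be a constant for $G$ in (H1). For $w=(w',w_n)\in\mathbb R^n$, define

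$$F_s(w):=\big(G_s(w'),\ \|w\|^2-4A_0^2s^2\big).$$

For small $s>0$, the zeros of $F_s$ are the $2\nu$ points

$$\Big(z',\ \pm\sqrt{4A_0^2s^2-\|z'\|^2}\Big),\qquad z'\in Z_s(G).$$

Their last coordinates are nonzero, so $DF_s$ is invertible at each of them.

Let $w\in B(0,1)$ and $e:=\|F_s(w)\|$; these values of $e$ are bounded. Choose $z'\in Z_s(G)$ with $\|w'-z'\|\le Ae^{1/k}$. Let $(z',z_n)$ be a zero of $F_s$ with $z_nw_n\ge0$. Then

$$(w_n-z_n)^2\le|w_n^2-z_n^2|\le e+2\|w'-z'\|\le Ae^{1/k}.$$

Hence $F$ is of type $(2\nu,2k)$.

*Step 2: composition.* Let $H$ be of type $(\nu',\mu)$ in dimension $n$, with $\mu\ge2k$. We claim that, for a suitable positive integer $a$, the map

$$H'_t:=F_{t^a}\circ H_t$$

is of type $(2\nu\nu',2\mu)$.

A positive semialgebraic function of $t$ is bounded below by a power of $t$ near $0$. Thus there is an integer $b\ge1$ such that, for small $t$, the points of $Z_t(H)$ are more than $2t^{b+1}$ apart, and the least singular value of $DH_t$ at each of them is at least $2t^b$.

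The second derivatives of $H_t$ are uniformly bounded on $B(0,1)$. Hence, for small $t$ and each $p\in Z_t(H)$, we have $\|DH_t(z)-DH_t(p)\|\le t^b$ on $B(p,t^{b+1})$. By the inverse function theorem, $DH_t$ is invertible on this ball, the image of the ball contains $B(0,t^{2b+1})$, and

$$\|H_t(z)-H_t(\tilde z)\|\ge t^b\|z-\tilde z\|,\qquad\forall z,\tilde z\in B(p,t^{b+1}). \tag{20}$$

Put $a:=(2b+2)\mu$ and $\rho:=2A_0t^a$. For small $t$, we have

$$2\rho<t^{2b+1},\qquad t^{-b}\le\rho^{-1/2}.$$

Moreover, by (H2), every $z\in B(0,1)$ with $\|H_t(z)\|\le2\rho$ lies in one of the disjoint balls $B(p,t^{b+1})$.

The $2\nu$ zeros of $F_{t^a}$ have norm $\rho$. Each has exactly one preimage in each of these balls. By (20), that preimage is within $\rho^{1/2}$ of the center. Therefore $H'$ satisfies (H1) with $2\nu\nu'$ zeros.

To check (H2), let $z\in B(0,1)$ and $w:=H_t(z)$. There are two cases.

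If $\|w\|\ge2\rho$, the last component of $F_{t^a}$ gives $\|H'_t(z)\|\ge\frac34\|w\|^2$. Since $\mu\ge2$,

$$d_{Z_t(H')}(z)\le d_{Z_t(H)}(z)+\rho^{1/2}\le A\|w\|^{1/\mu}\le A\|H'_t(z)\|^{1/(2\mu)}.$$

If $\|w\|<2\rho$, let $\Delta$ be the distance from $w$ to the zeros of $F_{t^a}$. Then $\Delta\le3\rho$, and Step 1 gives $\Delta^{2k}\le A\|H'_t(z)\|$. By (20),

$$d_{Z_t(H')}(z)\le t^{-b}\Delta\le\rho^{-1/2}\Delta\le(3\Delta)^{1/2}\le A\|H'_t(z)\|^{1/(4k)}.$$

Since $4k\le2\mu$, condition (H2) holds with exponent $2\mu$ in both cases. This proves the claim.

The identity $H_t(z)=z$ is of type $(1,2k)$. Applying Step 2 to it $j$ times proves the lemma. □

**Theorem 5.1.** *Let $c,d,j$ be positive integers, and put*

$$m:=2^{c(j+1)+1}.$$

(a) *There is a polynomial $f\ge0$ on $\mathbb R^{d+c}$, with $f(0)=0$, for which the origin is an unconstrained weak sharp local minimizer of order $m$. Its solution set $S=f^{-1}(0)$ has dimension $d$ at the origin, and*

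$$\Theta(S,0)\ge2^{\,j^c}.$$

(b) *There is an unconstrained polynomial family on $\mathbb R^c$ that satisfies the assumptions of Theorem 4.2 with this $m$ and has $\#S_t\ge2^{\,j^c}$ for all small $t>0$.*

**Proof.** In dimension one, the map

$$H_t(z):=\prod_{i=1}^{2^j}(z-it)$$

is of type $(2^j,2^j)$. Applying Lemma 5.1 repeatedly with the same $j$, we obtain a map $H$ in dimension $c$ of type $(\nu,\mu)$, where

$$\nu\ge2^{\,j^c},\qquad\mu=2^{c(j+1)}.$$

Letting $t\to0^+$ in (H1) and (H2) gives $H_0(0)=0$ and $\|z\|^\mu\le A\|H_0(z)\|$ on $B(0,1)$. Hence $f(t,z):=\|H_t(z)\|^2$ proves (b), with $\varepsilon=1$ and $m=2\mu$.

For (a), define

$$f(t,y,z):=\|H(t^2,z)\|^2,\qquad(t,y,z)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^c.$$

By (H2) and its limit at $t=0$, we have $(d_S)^{2\mu}\le Af$ near the origin. There, $S$ is the product of $\mathbb R^{d-1}$ with a semialgebraic curve having $2\nu$ half-branches at the origin. For small $r$, this curve has length at least $2\nu r$ in the ball of radius $r$. Integration in $y$ gives

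$$\mathcal H^d(S\cap B(0,r))\ge\int_{\|y\|\le r}2\nu\sqrt{r^2-\|y\|^2}\,dy=\nu\,\omega_dr^d ,$$

where the integral is read as $2\nu r$ if $d=1$. Thus $\Theta(S,0)\ge\nu$. □

In the examples of part (a), all branches are $C^1$ and tangent to the $t$-axis, because $Z_{t^2}(H)\subset B(0,At^2)$. Thus $K(S,0)$ is the subspace $\{z=0\}$, and $N(S,0)$ is its orthogonal complement. The regularity assumption $K(S,0)\cap N(S,0)=\{0\}$ of [18, Theorem 3.5] is therefore satisfied, and both cones are the same as for a single smooth sheet.

Theorem 5.1 applies to all sufficiently large $m$ on taking $j=\lfloor(\log_2m-1)/c\rfloor-1$. Combining it with Theorems 4.1 and 4.2, we obtain the announced rates.

**Corollary 5.1.** *Fix $n\ge1$ and $l\ge0$, and consider real analytic programs with $n$ variables and at most $l$ inequality constraints satisfying (15).*

(a) *For $1\le d\le n-1$, let $\Theta^*(m)$ be the supremum of the densities of $d$-dimensional solution sets at weak sharp local minimizers of order $m$. Then*

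$$\log\Theta^*(m)\asymp(\log m)^{n-d}\qquad(m\to\infty).$$

(b) *Let $\nu^*(m)$ be the largest number of solutions, for small $t>0$, in a family satisfying the assumptions of Theorem 4.2. Then*

$$\log\nu^*(m)\asymp(\log m)^n\qquad(m\to\infty).$$

*The implied constants depend only on $n$ and $l$. Both statements remain true if only unconstrained polynomial problems are admitted. In particular, no bound polynomial in $m$ exists in* (a) *when $n-d\ge2$, or in* (b) *when $n\ge2$.*
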